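\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsh}{\boldsymbol{h}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bst}{\boldsymbol{t}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bsalpha}{\boldsymbol{\alpha}}
\newcommand{\bsbeta}{\boldsymbol{\beta}}
\newcommand{\bslambda}{\boldsymbol{\lambda}}
\newcommand{\bsnu}{\boldsymbol{\nu}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\hmix}{H^d_{\mathrm{mix}}}
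\newcommand{\ead}{e^{\mathrm{ad}}}
\newcommand{\rmse}{\mathrm{RMSE}}
\newcommand{\wal}{\mathrm{wal}}

\title{Universal near-optimality of randomized nets using median-of-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the sample median of randomized digital net estimators is optimal, up to a power of the logarithm of its cost, on arbitrary classes of integrands defined by upper bounds on moduli of smoothness. The proof does not require the optimal rate to be known. When the moduli are measured in rearrangement invariant norms, the comparison is with all randomized algorithms. When the norms are only translation invariant and the class has some positive smoothness, it is with all nonadaptive ones. For classes with an atomic decomposition we remove the logarithms: the minimal nonadaptive error is equivalent to a single $K$-functional, and a linear rule that is optimal on $L^1$, $L^2$ and one mixed Sobolev space is optimal on all such classes of lower order. This answers a question of Pan.
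\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo estimates an integral over the $s$-dimensional unit cube by averaging the integrand over a random, well distributed point set. Higher order scrambled nets \cite{dick2011} exploit high smoothness, but their order must be chosen in advance. The median of independent estimates avoids this choice \cite{godalecuyer,panowen1,panowen2}. Pan \cite{pan2024} showed that the median of randomized digital net estimators has root mean squared error (RMSE) $O(n^{-\alpha-1/2+\epsilon})$ on three scales of spaces of dominating mixed smoothness $\alpha$, without being told $\alpha$. Related results cover weighted spaces, lattice rules and other randomizations \cite{godakrieg,godaliu,godasuzuki,pan2025,yezhupan}. The randomized Frolov rule is likewise optimal on isotropic, anisotropic and mixed Sobolev spaces \cite{kriegnovak,ullrich}.

All of these optimality results treat one scale of spaces at a time. An upper bound is derived for the scale and then compared with a known lower bound. Section 5 of \cite{pan2024} asks whether one argument could establish near-optimality of the median for every reasonable notion of smoothness, and names Haar wavelet, Bessel potential and Besov spaces as untreated cases. The difficulty is that a general class comes with no rate to compare against. The median has to be compared with the best algorithm for the class directly.

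This paper gives such an argument. Call a set $F$ of integrands a smoothness class if, together with $f$, it contains every $g$ whose moduli of smoothness are no larger than those of $f$. This allows any mixture of isotropic, anisotropic and dominating mixed conditions, with arbitrary majorants, in Lebesgue, Lorentz, Orlicz, mixed or Morrey norms. The class need not be convex or contained in $L^2$. Under mild conditions, we prove that the median with $M$ function evaluations satisfies
$$\sup_{f\in F}\rmse(f)\le C_F(\log M)^{c}\,e_M(F),$$
where $e_M(F)$ is the smallest error of any nonadaptive randomized algorithm that is designed for $F$ and uses $M$ evaluations. For rearrangement invariant norms the competitors may also be adaptive, and in dimension one the logarithm can then be removed. The result holds one integrand at a time: if the median has a large error on $f$, then every competitor has a comparably large error on some function that is at least as smooth as $f$.

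For classes with a wavelet-type atomic decomposition of order less than $d$, we determine the minimal error up to constants in every dimension:
\begin{equation}\label{eqn:formula}
e_N(F)\asymp\sup_{f\in F}\ \inf_{f=f_1+f_2+f_3}\Bigl(\Vert f_1\Vert_1+N^{-1/2}\Vert f_2\Vert_2+N^{-d-1/2}\Vert f_3\Vert_{\hmix}\Bigr).
\end{equation}
The optimality of a linear rule therefore needs to be checked on three spaces only. Ullrich \cite{ullrich} remarked that he knew of no natural space on which Frolov's rule is demonstrably suboptimal. Equation~\eqref{eqn:formula} explains this for the randomized rule.

Our upper bound builds on the Walsh analysis of \cite{dick2008,pan2024}. Our lower bound descends from Bakhvalov's bump functions with random signs \cite{bakhvalov,novak}, combined with the Cram\'er--Rao argument. What is new is that the bump heights are read off from the given integrand, that bumps of all shapes may overlap, and that the resulting lower bound is the same functional that controls the error of the median.

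The rest of the paper proceeds as follows. Section~\ref{sec:back} defines the estimator and the classes. Section~\ref{sec:bounds} proves an upper bound for the median on any integrable function and a lower bound for any algorithm. Section~\ref{sec:opt} matches them and contains the main results, Theorems~\ref{thm:sym}, \ref{thm:general} and \ref{thm:atomic}. Section~\ref{sec:examples} computes the optimal exponent for intersections of Nikolskii classes. It also shows that no algorithm can match adaptive competitors on all atomic classes. Section~\ref{sec:disc} discusses limitations.

\section{Background and notation}\label{sec:back}

Integrands are real, integrable and defined at every point of $[0,1)^s$. We write $\mu(f)$ for the integral and $\Vert f\Vert_p$ for the $L^p$ norm. For $\bsell\in\natu_0^s$ let $|\bsell|=\sum_j\ell_j$, and let $\cd_{\bsell}$ be the set of elementary intervals
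$$B=\prod_{j=1}^s\bigl[b_j2^{-\ell_j},(b_j+1)2^{-\ell_j}\bigr),\qquad 0\le b_j<2^{\ell_j}.$$
We call them boxes of level $\bsell$, and $|B|=2^{-|\bsell|}$ is their volume. The unit vectors are $\bse_1,\dots,\bse_s$.

An integer $d\ge1$ is fixed throughout. It bounds the order of smoothness under study. The space $\hmix$ consists of functions whose weak derivatives of order at most $d$ in each variable are in $L^2$. We write $A\lesssim A'$ if $A\le CA'$ with $C$ depending only on $s$, $d$ and the constant $R$ below. A constant $C_F$ may also depend on the class $F$.

\subsection{Digital nets and the median}

For $n=2^m$, the points $\bsx_0,\dots,\bsx_{n-1}$ have binary digits
$$\vec{x}_{ij}=C_j\vec{i}+\vec{D}_j\bmod 2,\qquad 1\le j\le s.$$
The matrices $C_j\in\{0,1\}^{\infty\times m}$ are random, and the shifts $\vec{D}_j$ consist of fair bits independent of each other and of the matrices. The estimator is $\hat\mu(f)=n^{-1}\sum_if(\bsx_i)$. The Walsh functions $\wal_{\bsk}(\bsx)=(-1)^{\sum_j\vec{k}_j^{\mathsf T}\vec{x}_j}$, $\bsk\in\natu_0^s$, form an orthonormal basis of $L^2$, and almost surely
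\begin{equation}\label{eqn:walsh}
\hat\mu(\wal_{\bsk})=Z(\bsk)(-1)^{\sum_j\vec{k}_j^{\mathsf T}\vec{D}_j},\qquad Z(\bsk)=\boldsymbol{1}\Bigl\{\sum_j\vec{k}_j^{\mathsf T}C_j=\bszero\bmod2\Bigr\}.
\end{equation}
As in \cite{pan2024}, we assume only that $\Pr(Z(\bsk)=1)\le2^{R-m}$ for all $m$ and all $\bsk\ne\bszero$. This holds for matrices of independent fair bits, and for the random linear scrambling \cite{matousek} of $(t,m,s)$-nets with bounded $t$ \cite[Lemma 1]{pan2024}.

\begin{lemma}\label{lem:basic}
We have $\e|\hat\mu(f)-\mu(f)|\le2\Vert f\Vert_1$ and $\e(\hat\mu(f)-\mu(f))^2\le2^{R-m}\Vert f\Vert_2^2$. If $w$ is a linear combination of $T$ Walsh functions, then $\Pr(\hat\mu(w)\ne\mu(w))\le2^{R-m}T$.
\end{lemma}
\begin{proof}
The first bound holds because each $\bsx_i$ is uniform. The signs in \eqref{eqn:walsh} are orthonormal and independent of the $Z(\bsk)$. This gives the second bound for finite Walsh series, and hence for $L^2$ by density. The third is a union bound.
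\end{proof}

Let $\hat\mu^{(r)}(f)$ be the median of $2r-1$ independent copies of $\hat\mu(f)$. It uses $M=(2r-1)2^m$ evaluations. We put
$$\rmse(f)=\bigl(\e(\hat\mu^{(r)}(f)-\mu(f))^2\bigr)^{1/2},\qquad\rmse(F)=\sup_{f\in F}\rmse(f).$$
We always assume $r\ge2d+2$. The choice $r=m$ from \cite{pan2024} meets this condition for every $d$ once $m$ is large.

\subsection{Minimal errors}

A randomized algorithm chooses each node as a measurable function of a random seed and the function values seen so far. It returns a measurable function of the seed and all values seen. It is nonadaptive if the nodes depend on the seed alone. We let $\ead_M(F)$ be the infimum, over algorithms with at most $M$ evaluations, of the worst-case RMSE on $F$. The infimum over nonadaptive algorithms is $e_M(F)$, so $\ead_M(F)\le e_M(F)$. In both cases the algorithm may be nonlinear and may depend on $F$.

\subsection{Lattice norms}

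A \emph{lattice norm} is a functional
$$\Vert g\Vert_Y=\sup_{\theta\in\mathcal{W}}\int|g(\bsx)|\theta(\bsx)\rd\bsx\in[0,\infty],$$
where $\mathcal{W}$ is a nonempty set of bounded nonnegative functions that is invariant under translations modulo $1$. It is \emph{symmetric} if $\mathcal{W}$ contains, with $\theta$, all functions having the same distribution. The $L^p$, Lorentz and Orlicz norms are symmetric. Mixed Lebesgue norms and Morrey norms on the torus are lattice norms that are not symmetric in general.

We will often use the following consequence of the definition. If $|g|$ is bounded pointwise by an average of translates of functions $|u|$ with $\Vert u\Vert_Y\le1$, then $\Vert g\Vert_Y\le1$.

The symmetric norm that governs randomized integration is
$$\Vert g\Vert_{(N)}=\sup\Bigl\{\int|g|\theta\ \Big|\ 0\le\theta\le1,\ \int\theta^2\le1/N\Bigr\}.$$
This definition and the following standard lemma apply on any finite measure space.

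\begin{lemma}\label{lem:split}
Every integrable $g$ can be written as $g_1+g_2$, with disjoint supports, so that $\Vert g_1\Vert_1+N^{-1/2}\Vert g_2\Vert_2\le2\Vert g\Vert_{(N)}$.
\end{lemma}
\begin{proof}
If $\{g\ne0\}$ has measure at most $1/N$, take $g_1=g$. Otherwise choose $\lambda>0$ so that $\theta=\min(1,|g|/\lambda)$ has $\int\theta^2=1/N$, and let $g_1=g\boldsymbol{1}\{|g|>\lambda\}$. Then $\Vert g_1\Vert_1\le\int|g|\theta$ and $N^{-1/2}\Vert g_2\Vert_2\le\lambda/N=\lambda\int\theta^2\le\int|g|\theta$.
\end{proof}

\subsection{Smoothness classes}

For $\bsbeta\in\{0,\dots,d\}^s$ and $\bsh\in[0,1]^s$, let $\Delta^{\bsbeta}_{\bsh}f(\bsx)$ be the mixed forward difference with order $\beta_j$ and step $h_j$ in variable $j$. It is set to zero unless $x_j+\beta_jh_j<1$ for all $j$. The moduli of smoothness are
$$\omega_{\bsbeta}(f,\bst)_Y=\sup_{\bszero\le\bsh\le\bst}\Vert\Delta^{\bsbeta}_{\bsh}f\Vert_Y,\qquad\bst\in(0,1]^s.$$
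In particular $\omega_{\bszero}(f,\bst)_Y=\Vert f\Vert_Y$.

\begin{definition}\label{def:class}
A set $F$ of integrands is a \textbf{smoothness class} if $g\in F$ whenever there is an $f\in F$ such that
\begin{equation}\label{eqn:dominate}
\omega_{\bsbeta}(g,\bst)_Y\le\omega_{\bsbeta}(f,\bst)_Y
\end{equation}
for all $\bsbeta$, all $\bst$ and all lattice norms $Y$. It is \textbf{symmetric} if \eqref{eqn:dominate} for symmetric $Y$ already implies $g\in F$. It is \textbf{nontrivial} if it is bounded in $L^1$ and some member is not almost everywhere a polynomial of degree less than $d$ in each variable.
\end{definition}

Any set described by upper bounds on moduli, or on increasing functionals of them, is a smoothness class. Examples are the unit balls, in their difference norms, of H\"older, Nikolskii and Besov spaces with isotropic, anisotropic, mixed or generalized smoothness. Sobolev balls of integer order and classes of bounded variation are also examples, because $\sup_{\bst}\omega_{\bsbeta}(f,\bst)_{L^p}\prod_jt_j^{-\beta_j}$ is the $L^p$ norm of the derivative $f^{(\bsbeta)}$ for $p>1$ and its total variation for $p=1$. Arbitrary unions and intersections of smoothness classes are smoothness classes.

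\begin{lemma}\label{lem:moduli}
If $\bsbeta\le\bsbeta'$, then
$$\omega_{\bsbeta'}(f,\bst')_Y\lesssim\omega_{\bsbeta}(f,\bst)_Y\prod_{j=1}^s\max(1,t_j'/t_j)^{\beta_j}.$$
\end{lemma}
\begin{proof}
A difference of order $\bsbeta'$ is a signed sum of boundedly many translates of the difference of order $\bsbeta$. In one variable, $\Delta^\beta_{Jh}f$ is a sum of $J^\beta$ translates of $\Delta_h^\beta f$ for $J\in\natu$. Use $J=\lceil t_j'/t_j\rceil$ in variable $j$. In both identities the terms stay inside the cube whenever the left side does.
\end{proof}

For a level $\bsell$ we abbreviate
$$\omega_{[\bsell]}(f)_Y=\omega_{\bsbeta(\bsell)}\bigl(f,(2^{-\ell_1},\dots,2^{-\ell_s})\bigr)_Y,\qquad\beta(\bsell)_j=d\,\boldsymbol{1}\{\ell_j>0\}.$$

\subsection{Piecewise polynomial decomposition}

In one variable, let $P_\ell$ be the orthogonal projection onto functions that are polynomials of degree less than $d$ on each dyadic interval of length $2^{-\ell}$. It is defined on $L^1$, and we set $P_{-1}=0$. In $s$ variables let
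$$P_{\bsell}=\bigotimes_jP_{\ell_j},\qquad D_{\bsell}=\bigotimes_j(P_{\ell_j}-P_{\ell_j-1}),\qquad Q_{\bsell}=\bigotimes_j(I-P_{\ell_j-1}).$$
The $D_{\bsell}$ are the mutually orthogonal multiwavelet projections of \cite{alpert}. They satisfy $D_{\bsell}=P_{\bsell}Q_{\bsell}$, and $\sum_{\max\ell_j\le L}D_{\bsell}f=P_{(L,\dots,L)}f\to f$ in $L^1$. Let $a^{\bsell}(f)$ be the step function equal to $\sup_B|D_{\bsell}f|$ on each $B\in\cd_{\bsell}$.

\begin{lemma}\label{lem:whitney}
For every lattice norm $Y$, the projection $P_\ell$ in any one variable has norm $\lesssim1$, and
$$\Vert a^{\bsell}(f)\Vert_Y\lesssim\Vert Q_{\bsell}f\Vert_Y\lesssim\omega_{[\bsell]}(f)_Y.$$
\end{lemma}
\begin{proof}
If $x,x'$ lie in the same interval of level $\ell$, then $|P_\ell u(x')|\lesssim2^\ell\int_{|y|\le2^{-\ell}}|u(x+y)|\rd y$. This proves the claim on $P_\ell$ and, applied in all variables, the first inequality.

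For the second, start in one variable with $\ell\ge1$. Let $J$ be a dyadic interval of length $b=2^{1-\ell}$ and $u=f-P_{\ell-1}f$. Whitney's theorem in $L^1$, with the averaged modulus \cite[Chapter 6]{devorelorentz}, gives
$$\int_J|u|\lesssim b^{-1}\int_0^b\int_J|\Delta_h^df(z)|\rd z\rd h.$$
For $x$ in the left half of $J$ and $0<h<b/(2d)$ we have $\Delta_h^du(x)=\Delta_h^df(x)$, so
$$|u(x)|\le|\Delta^d_hf(x)|+\sum_{i=1}^d\binom di|u(x+ih)|.$$
On the right half the same holds with $\Delta_h^df(x-dh)$ and $u(x-ih)$. Averaging over $h$ and inserting Whitney's bound yields
$$|(I-P_{\ell-1})f(x)|\le\int|\Delta_h^df(x+y)|\rd\nu(h,y).$$
Here $\nu$ is a measure of mass $\lesssim1$ on $\{0\le h\le b\}$ that does not depend on $x$ or $f$. Operators in different variables commute, so we can apply this bound successively in every variable with $\ell_j>0$. Taking $Y$ norms and using Lemma~\ref{lem:moduli} finishes the proof.
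\end{proof}

We define the space $\ch^d$ by the norm $\Vert f\Vert_{\ch^d}=\sup_{\bsell}2^{d|\bsell|}\Vert D_{\bsell}f\Vert_2$. Lemma~\ref{lem:whitney} with $Y=L^2$ shows $\Vert f\Vert_{\ch^d}\lesssim\Vert f\Vert_{\hmix}$. For $H\in\{\ch^d,\hmix\}$ and $N>0$, let
$$\ck_N(f;H)=\inf_{f=f_1+f_2+f_3}\Bigl(\Vert f_1\Vert_1+N^{-1/2}\Vert f_2\Vert_2+N^{-d-1/2}\Vert f_3\Vert_H\Bigr).$$
We write $\ck_N(f)$ for $\ck_N(f;\ch^d)$. For $N\le N'$,
\begin{equation}\label{eqn:Kscale}
\ck_{N'}(f;H)\le\ck_N(f;H)\le(N'/N)^{d+1/2}\ck_{N'}(f;H).
\end{equation}

\section{Upper and lower error bounds}\label{sec:bounds}

\subsection{An upper bound for every integrand}

We first show that functions in $\ch^d$ are close to short Walsh series.

\begin{lemma}\label{lem:sparse}
If $\Vert f\Vert_{\ch^d}\le1$ and $k\in\natu_0$, there is a linear combination $w$ of $\lesssim2^k(k+1)^{s-1}$ Walsh functions with $\Vert f-w\Vert_2\lesssim2^{-dk}(k+1)^{(s-1)/2}$.
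\end{lemma}
\begin{proof}
In one variable let $\Pi_\lambda$ project onto the Walsh functions whose index has its leading bit in position $\lambda$, with $\Pi_0$ projecting onto constants. The range of $\Pi_\lambda$ consists of step functions of level $\lambda$, so $\Pi_\lambda(P_\ell-P_{\ell-1})=0$ for $\lambda<\ell$. A function $g$ in the range of $P_\ell$ has $\Vert g'\Vert_2\lesssim2^\ell\Vert g\Vert_2$, where the derivative is taken piecewise. The Poincar\'e inequality then gives $\Vert\Pi_{\ell+\nu}g\Vert_2\lesssim2^{-\nu}\Vert g\Vert_2$ for $\nu\ge0$. With $\Pi_{\bslambda}=\bigotimes_j\Pi_{\lambda_j}$ we obtain
$$f=\sum_{\bsell,\bsnu\in\natu_0^s}\Pi_{\bsell+\bsnu}D_{\bsell}f,\qquad\Vert\Pi_{\bsell+\bsnu}D_{\bsell}f\Vert_2\lesssim2^{-|\bsnu|-d|\bsell|}.$$
Let $w$ be the sum of the terms with $|\bsnu|\le2d(k-|\bsell|)$. For fixed $\bsnu$ the terms are orthogonal, so
\begin{align*}
\Vert f-w\Vert_2&\lesssim\sum_{\bsnu}2^{-|\bsnu|}\Bigl(\sum_{|\bsell|>k-|\bsnu|/(2d)}4^{-d|\bsell|}\Bigr)^{1/2}\\
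&\lesssim2^{-dk}(k+1)^{(s-1)/2}\sum_{\bsnu}2^{-|\bsnu|/2}.
\end{align*}

On an interval of level $\ell$, a polynomial of degree less than $d$ in $x$ has degree less than $d$ in the binary digits of $x$ beyond position $\ell$. Hence every Walsh index occurring in $D_{\bsell}f$ has, in coordinate $j$, at most $d-1$ nonzero bits beyond position $\ell_j$. In $w$ these bits lie within $2d(k-|\bsell|)$ places of $\ell_j$. The number of Walsh functions in $w$ is therefore at most
\[
\sum_{|\bsell|\le k}2^{|\bsell|}\bigl(1+2d(k-|\bsell|)\bigr)^{(d-1)s}\lesssim2^k(k+1)^{s-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $N=2^m/m^{s-1}$. Every $f\in L^1$ satisfies $\rmse(f)\lesssim\ck_N(f)$.
\end{theorem}
\begin{proof}
Fix $f=f_1+f_2+f_3$. Let $T_1,T_2,T_3$ be the three terms in the definition of $\ck_N$, and let $T$ be their sum. For $\tau\ge1$ put $\delta=\tau^{-1/(d+1/2)}$. We claim that
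\begin{equation}\label{eqn:tail}
\Pr\bigl(|\hat\mu(f_i)-\mu(f_i)|>\tau T_i\bigr)\lesssim\delta,\qquad i=1,2,3.
\end{equation}
For $i=1,2$ this follows from Lemma~\ref{lem:basic} and Markov's inequality.

For $i=3$ normalize $\Vert f_3\Vert_{\ch^d}=1$, so that $\tau T_3=(\delta N)^{-d-1/2}$. If $\delta N<1$, Chebyshev's inequality bounds the probability by a constant times $(\delta N)^{2d+1}/n\le\delta$. Otherwise choose $k$ with $2^k\le\delta N<2^{k+1}$, and note that $(k+1)^{s-1}\lesssim n/N$. Take $w$ from Lemma~\ref{lem:sparse} and apply Lemma~\ref{lem:basic} to $w$ and to $f_3-w$. The probability is at most a constant times
$$\frac{2^k(k+1)^{s-1}}n+\frac{4^{-dk}(k+1)^{s-1}}n(\delta N)^{2d+1}\lesssim\delta.$$
This proves \eqref{eqn:tail}.

Since $\hat\mu$ is linear, $p=\Pr(|\hat\mu(f)-\mu(f)|>\tau T)\lesssim\delta$. The median errs by more than $\tau T$ only if at least $r$ replicates do, which has probability at most $(4p)^r$. Thus for some $1\le\tau_0\lesssim1$,
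$$\Pr\bigl(|\hat\mu^{(r)}(f)-\mu(f)|>\tau T\bigr)\le(\tau_0/\tau)^{r/(d+1/2)},\qquad\tau\ge\tau_0.$$
The exponent is at least $(2d+2)/(d+1/2)>2$. Integrating the tail gives $\rmse(f)\lesssim T$.
\end{proof}

\subsection{A lower bound for every algorithm}

A \emph{bump system} assigns to every box $B$ a bounded function $\varphi_B$ that vanishes outside $B$ and has integral $c_\varphi|B|$, with $c_\varphi>0$. A \emph{rearrangement} $\sigma$ permutes the boxes within each level. Given an array $a=(a_B)$ of nonnegative numbers, consider the functions
\begin{equation}\label{eqn:fool}
g_{\sigma,\varepsilon}=\sum_B\varepsilon_Ba_B\varphi_{\sigma B},\qquad\varepsilon_B\in\{-1,0,1\},
\end{equation}
where only finitely many $\varepsilon_B$ are nonzero. For $k\in\natu_0$ define
$$\Theta_k(a)=\sup\Bigl\{\sum_B\theta_Ba_B|B|\ \Big|\ 0\le\theta_B\le1,\ \sum_B\theta_B^2|B|\le2^{-k}\Bigr\},$$
where $\theta$ is supported on finitely many boxes, all of volume at most $2^{-k}$.

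If $a$ is supported on one level $\bsell$, we identify it with the step function $\sum_Ba_B\boldsymbol{1}_B$. Then
\begin{equation}\label{eqn:onelevel}
\Theta_k(a)=\Vert a\Vert_{(2^k)}\ \text{ if }|\bsell|\ge k,\qquad\Vert a\Vert_{(2^k)}=2^{-k/2}\Vert a\Vert_2\ \text{ if }|\bsell|=k.
\end{equation}
The first identity follows by averaging $\theta$ over boxes. The second holds because the constraint $\theta_B\le1$ is automatic when $|B|=2^{-k}$.

\begin{theorem}\label{thm:lower}
Let $a$ be a nonnegative array and $k\in\natu_0$.
\begin{enumerate}
\item[(a)] Let $\sigma$ be a random rearrangement such that each $\sigma B$ is uniform on its level. If $F$ contains all the resulting functions \eqref{eqn:fool}, then $e_{2^{k-1}}(F)\ge c_\varphi\Theta_k(a)/4$.
\item[(b)] If $F$ contains the functions \eqref{eqn:fool} for every rearrangement, then $\ead_{2^{k-1}}(F)\ge c_\varphi\Theta_k(a)/4$.
\end{enumerate}
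\end{theorem}
\begin{proof}
Fix $\theta$ as in the definition of $\Theta_k$. We use signs $\varepsilon_B=\pm1$ on its support and $\varepsilon_B=0$ elsewhere, and all sums below run over this support. With $w_B=c_\varphi a_B|B|$, the integral of $g_{\sigma,\varepsilon}$ is $\mu_\varepsilon=\sum_B\varepsilon_Bw_B$ for every $\sigma$. Take an algorithm with at most $2^{k-1}$ evaluations and worst-case RMSE $E<\infty$, and run it on $g_{\sigma,\varepsilon}$ with $\sigma$ independent of its seed.

We first represent the output as $A=A(\xi,(\varepsilon_B)_{B\in V})$. Here $\xi$ is a random element that does not depend on $\varepsilon$, and the set $V=V(\xi)$ satisfies
\begin{equation}\label{eqn:visit}
\Pr(B\in V)\le2^{k-1}|B|\le1/2.
\end{equation}
In case (a), $\xi$ consists of the seed and $\sigma$, and $V$ is the set of $B$ for which $\sigma B$ contains a node.

In case (b), take independent uniform permutations on the finitely many levels involved, and reveal them only as needed. For each level, draw in advance a uniformly random list of $\lfloor2^{k-1}\rfloor$ distinct boxes. Whenever a node falls in a box of that level that has not been visited, declare the next entry of the list to be its preimage under $\sigma$. For every fixed $\varepsilon$, this reproduces the law of the output. We let $\xi$ consist of the seed and the lists, and let $V$ be the union of the lists.

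In both cases $\e_\xi(A-\mu_\varepsilon)^2\le E^2$ for every $\varepsilon$. For $|t|\le1/2$, let $\e_t$ also average over independent signs with means $t\theta_B$. At $t=0$ the signs outside $V$ are fair and independent of $A$ given $\xi$, so
$$E^2\ge\e\sum_{B\notin V}w_B^2\ge\frac12\sum_Bw_B^2.$$
Put $S=\sum_B\theta_Bw_B$. Under $\e_t$ the integral $\mu_\varepsilon$ has mean $tS$ and variance at most $\sum_Bw_B^2\le2E^2$. Hence
\begin{equation}\label{eqn:biasvar}
|\e_tA-tS|\le E,\qquad\bigl(\e_t(A-tS)^2\bigr)^{1/2}\le(1+\sqrt2)E.
\end{equation}

The function $t\mapsto\e_tA$ is a polynomial. Since $A$ depends only on the signs in $V$, its derivative is $\e_t(AU)$, where
$$U=\sum_{B\in V}\frac{\theta_B\varepsilon_B}{1+t\theta_B\varepsilon_B}.$$
Given $\xi$, the summands are independent with mean zero. By \eqref{eqn:visit},
$$\e_tU^2=\sum_B\frac{\Pr(B\in V)\theta_B^2}{1-t^2\theta_B^2}\le\frac43\,2^{k-1}\sum_B\theta_B^2|B|\le\frac23.$$
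So the derivative equals $\e_t((A-tS)U)$ and is at most $(1+\sqrt2)\sqrt{2/3}\,E\le2E$. Integrating over $|t|\le1/2$ and using \eqref{eqn:biasvar} at the endpoints gives $S-2E\le2E$. We finish by taking the supremum over $\theta$.
\end{proof}

\section{Optimality of the median}\label{sec:opt}

Recall that $M=(2r-1)2^m$, and put
$$\Lambda=(rm^{s-1})^{d+1/2}.$$
If $k$ is the integer with $M\le2^{k-1}<2M$, then Theorem~\ref{thm:upper} and \eqref{eqn:Kscale} give
\begin{equation}\label{eqn:start}
\rmse(f)\lesssim\Lambda\,\ck_{2^k}(f).
\end{equation}
Our task is to bound $\ck_{2^k}(f)$ by the minimal error of a class containing $f$. The next lemma shows that such a class contains the bumps we need.

\begin{lemma}\label{lem:fool}
Let $F$ be a smoothness class and $f\in F$. Let $a\ge0$ be a step function of level $\bsell$, where $|\bsell|\ge k$, such that $\Vert a\Vert_Y\le\omega_{[\bsell]}(f)_Y$ for all lattice norms $Y$. Then
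$$\Vert a\Vert_{(2^k)}\lesssim e_{2^{k-1}}(F).$$
If $F$ is symmetric, the hypothesis is needed only for symmetric $Y$, and the conclusion holds with $\ead_{2^{k-1}}(F)$.
\end{lemma}
\begin{proof}
Fix a smooth $\varphi$ with compact support in $(0,1)$ and integral $1$. Let $\varphi_B(\bsx)=\prod_{j:\ell_j>0}\varphi(2^{\ell_j}x_j-b_j)$. Let $\sigma$ be a uniformly random translation of $\cd_{\bsell}$ modulo $1$, or any permutation in the symmetric case. The step function $a_\sigma=\sum_Ba_B\boldsymbol{1}_{\sigma B}$ has the same $Y$ norm as $a$.

The function $g=g_{\sigma,\varepsilon}$ is smooth, and $|g^{(\bsbeta)}|\lesssim2^{\bsbeta\cdot\bsell}a_\sigma$ pointwise. It does not depend on variables with $\ell_j=0$, so its differences of order $\bsbeta$ vanish unless $\bsbeta\le\bsbeta(\bsell)$. In a variable with $h_j\le2^{-\ell_j}$, write the difference as $h_j^{\beta_j}$ times an average of translates of the derivative. In the other variables, bound it by a sum of translates. This gives
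\begin{equation}\label{eqn:bumpmod}
\omega_{\bsbeta}(g,\bst)_Y\lesssim\Vert a\Vert_Y\prod_j\min(1,2^{\ell_j}t_j)^{\beta_j}.
\end{equation}
For $\bsbeta\le\bsbeta(\bsell)$, the hypothesis and Lemma~\ref{lem:moduli} bound the right side by a constant times $\omega_{\bsbeta}(f,\bst)_Y$. Hence $cg\in F$ for some $c=c(s,d)>0$. Apply Theorem~\ref{thm:lower} and \eqref{eqn:onelevel}.
\end{proof}

The following explicit quantity will turn out to measure how hard $f$ is to integrate with $2^k$ points:
$$\Omega_k(f)=\max_{|\bsell|=k}\omega_{[\bsell]}(f)_{(2^k)}.$$
We also write $f_{<k}=\sum_{|\bsell|<k}D_{\bsell}f$ and
$$\Gamma_k(f)=2^{-(d+1/2)k}\max_{0<|\bsell|<k}2^{d|\bsell|}\Vert D_{\bsell}f\Vert_2.$$

\begin{lemma}\label{lem:coarse}
For $f\in L^1$ and $k\ge2$,
\begin{equation}\label{eqn:Ksplit}
\ck_{2^k}(f)\lesssim\Vert f-f_{<k}\Vert_{(2^k)}+\Gamma_k(f)+2^{-(d+1/2)k}\Vert f\Vert_1.
\end{equation}
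Moreover $\Gamma_k(f)\lesssim\Omega_k(f)$, and $\Gamma_k(f)\lesssim e_{2^{k-1}}(F)$ for every smoothness class $F$ containing $f$.
\end{lemma}
\begin{proof}
For \eqref{eqn:Ksplit} take $f_3=f_{<k}$, use $\Vert D_{\bszero}f\Vert_2\lesssim\Vert f\Vert_1$, and split $f-f_{<k}$ by Lemma~\ref{lem:split}.

Next let $0<|\bsell|<k$. Pick $j$ with $\ell_j>0$ and put $\bsell'=\bsell+(k-|\bsell|)\bse_j$. Then $a=2^{-d(k-|\bsell|)}a^{\bsell}(f)$ is a step function of level $\bsell'$. Lemmas~\ref{lem:moduli} and \ref{lem:whitney} give $\Vert a\Vert_Y\lesssim\omega_{[\bsell']}(f)_Y$ for all $Y$. Since $|\bsell'|=k$, equation~\eqref{eqn:onelevel} gives
$$2^{-(d+1/2)k}2^{d|\bsell|}\Vert D_{\bsell}f\Vert_2\le2^{-k/2}\Vert a\Vert_2=\Vert a\Vert_{(2^k)}.$$
The right side is $\lesssim\Omega_k(f)$, by taking $\Vert\cdot\Vert_{(2^k)}$ for $Y$. It is $\lesssim e_{2^{k-1}}(F)$ by Lemma~\ref{lem:fool}.
\end{proof}

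A nontrivial class contains some $f_0$ with $D_{\bsell}f_0\ne0$ for an $\bsell\ne\bszero$. Therefore, for all large $k$,
\begin{equation}\label{eqn:absorb}
2^{-(d+1/2)k}\le C_F\Gamma_k(f_0).
\end{equation}
This lets us absorb the last term of \eqref{eqn:Ksplit} into the minimal error. Minimal errors are nonincreasing, so the finitely many small $k$ only affect $C_F$.

\subsection{When $F$ is a symmetric smoothness class}

\begin{theorem}\label{thm:sym}
Let $M\le2^{k-1}<2M$. Every $f\in L^1$ satisfies
\begin{equation}\label{eqn:symupper}
\rmse(f)\lesssim\Lambda\bigl(k^{s-1}\Omega_k(f)+M^{-d-1/2}\Vert f\Vert_1\bigr),
\end{equation}
and every symmetric smoothness class $F$ containing $f$ satisfies
\begin{equation}\label{eqn:symlower}
\ead_M(F)\ge\ead_{2^{k-1}}(F)\gtrsim\Omega_k(f).
\end{equation}
Consequently, for every nontrivial symmetric smoothness class,
$$\rmse(F)\le C_F\,\Lambda\,(\log M)^{s-1}\,\ead_M(F).$$
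\end{theorem}
\begin{proof}
For $|\bsell|=k$, let $j$ be the last coordinate with $\ell_j>0$, and let $T_{\bsell}$ be $Q_{\bsell}$ followed by $P_{\ell_i}$ in each variable $i<j$. Then $T_{\bsell}$ is the sum of those $D_{\bslambda}$ with $\lambda_i=\ell_i$ for $i<j$ and $\lambda_j\ge\ell_j$. Every $\bslambda$ with $|\bslambda|\ge k$ occurs for exactly one $\bsell$, determined by the first coordinate at which the partial sums of $\bslambda$ reach $k$. Hence
$$f-f_{<k}=\sum_{|\bsell|=k}T_{\bsell}f,$$
first on $L^2$ and then on $L^1$ by continuity. Lemma~\ref{lem:whitney} gives $\Vert f-f_{<k}\Vert_{(2^k)}\lesssim k^{s-1}\Omega_k(f)$. Now \eqref{eqn:symupper} follows from \eqref{eqn:start} and Lemma~\ref{lem:coarse}.

For \eqref{eqn:symlower} put $N=2^k$. Fix $\bsell$ with $|\bsell|=k$ and a step $\bsh$ with $h_j\le2^{-\ell_j}$. Let $u=|\Delta_{\bsh}^{\bsbeta(\bsell)}f|$ and let $u^*$ be its decreasing rearrangement on $(0,1)$. Define a step function $a$ by giving the $N$ boxes of level $\bsell$ the values
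$$a_i=N\int_{(i-1)/N}^{i/N}u^*,\qquad1\le i\le N.$$
Then $\int_0^\rho a^*\le\int_0^\rho u^*$ for all $\rho$. By the Hardy--Littlewood--P\'olya principle \cite[Chapter 2]{bennettsharpley}, this implies $\Vert a\Vert_Y\le\Vert u\Vert_Y\le\omega_{[\bsell]}(f)_Y$ for all symmetric $Y$. Since $u^*\le a_i$ on $(i/N,(i+1)/N)$,
$$\Vert u\Vert_{(N)}\le\int_0^{1/N}u^*+N^{-1/2}\Bigl(\int_{1/N}^1(u^*)^2\Bigr)^{1/2}\le2N^{-1/2}\Vert a\Vert_2=2\Vert a\Vert_{(N)}.$$
Lemma~\ref{lem:fool} bounds the right side by a constant times $\ead_{2^{k-1}}(F)$. Taking the supremum over $\bsh$ and $\bsell$ proves \eqref{eqn:symlower}.

The last claim follows from \eqref{eqn:symupper}, \eqref{eqn:symlower}, \eqref{eqn:absorb} and $\Gamma_k\lesssim\Omega_k$.
\end{proof}

\begin{remark}
The constants in \eqref{eqn:symupper} and \eqref{eqn:symlower} do not depend on $f$ or $F$. We may therefore take $F$ to be the smallest symmetric class containing $f$, so the median competes with algorithms that are told all the symmetric moduli of $f$. When $s=1$ and $r$ is fixed, no logarithm remains.
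\end{remark}

\subsection{When $F$ is a general smoothness class}

Without symmetry we cannot rearrange the differences of $f$. We use bumps on finer levels instead, and assume some positive smoothness to limit the number of levels.

\begin{theorem}\label{thm:general}
Let $F$ be a nontrivial smoothness class. Suppose that for some $\eta\in(0,1]$ we have $\omega_{\bse_j}(f,\bst)_{L^1}\le C_Ft_j^\eta$ for all $f\in F$, $j$ and $\bst$. Then
$$\rmse(F)\le C_F\,\Lambda\,(\log M)^s\,e_M(F).$$
In particular, $r=m$ gives $\rmse(F)\le C_F(\log M)^{s(d+3/2)}e_M(F)$.
\end{theorem}
\begin{proof}
Let $M\le2^{k-1}<2M$ and $L=\lceil(d+1/2)k/\eta\rceil\ge k$. For $f\in F$,
$$f-f_{<k}=\bigl(f-P_{(L,\dots,L)}f\bigr)+\sum_{|\bsell|\ge k,\ \max\ell_j\le L}D_{\bsell}f.$$
By Lemmas~\ref{lem:whitney} and \ref{lem:fool}, each of the at most $(L+1)^s$ terms in the sum satisfies
$$\Vert D_{\bsell}f\Vert_{(2^k)}\le\Vert a^{\bsell}(f)\Vert_{(2^k)}\lesssim e_{2^{k-1}}(F).$$
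Telescoping over the variables and using Lemmas~\ref{lem:moduli} and \ref{lem:whitney}, we get
$$\Vert f-P_{(L,\dots,L)}f\Vert_1\lesssim\sum_{j=1}^s\Vert Q_{(L+1)\bse_j}f\Vert_1\le C_F2^{-\eta L}\le C_F2^{-(d+1/2)k}.$$
Because $\Vert\cdot\Vert_{(2^k)}\le\Vert\cdot\Vert_1$, Lemma~\ref{lem:coarse} and \eqref{eqn:absorb} give $\ck_{2^k}(f)\le C_Fk^se_{2^{k-1}}(F)$. We conclude with \eqref{eqn:start} and $e_{2^{k-1}}(F)\le e_M(F)$.
\end{proof}

\subsection{When $F$ has an atomic decomposition}

So far we have applied Theorem~\ref{thm:lower} to one level at a time. Most spaces in use allow bumps of all levels to be superposed, and the theorem then becomes sharp.

Let $H$ be $\hmix$ or $\ch^d$. A system $(\psi_B)$ is \emph{admissible} if all finite sums $g=\sum_Bc_B\psi_B$ satisfy
$$\Vert g\Vert_1\le\sum_B|c_B||B|,\qquad\Vert g\Vert_2^2\le\sum_Bc_B^2|B|,\qquad\Vert g\Vert_H^2\le\sum_Bc_B^2|B|^{1-2d}.$$
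The digital shift $B\mapsto B\oplus\bsy$ adds the binary digits of $\bsy$ modulo $2$. It is a rearrangement, and $B\oplus\bsy$ is uniform on its level when $\bsy$ is uniform.

\begin{definition}\label{def:atomic}
A set $F$ of integrands is \textbf{atomic} over $H$ if there is a set $\ca$ of nonnegative arrays with the following properties.
\begin{enumerate}
\item[(i)] Each $f\in F$ is the $L^1$ limit of $\sum_{|B|\ge2^{-L}}a_B\psi_B$ as $L\to\infty$, for some $a\in\ca$ and some admissible system, which may depend on $f$.
\item[(ii)] For some bump system, $F$ contains the functions \eqref{eqn:fool} for all $a\in\ca$ and all digital shifts $\sigma$.
\item[(iii)] The numbers $\Theta_k=\sup_{a\in\ca}\Theta_k(a)$ are finite, and for some $\gamma<d+1/2$ they satisfy $\Theta_j\le C_F2^{\gamma(k-j)}\Theta_k$ whenever $j\le k$.
\end{enumerate}
It is \textbf{symmetric} if (ii) holds for all rearrangements.
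\end{definition}

Conditions (i) and (ii) are the analysis and synthesis halves of an atomic decomposition. Condition (iii) says that the order of smoothness is less than $d$.

We say that linear randomized rules $A_N$ with $O(N)$ evaluations pass the \emph{three-space test} if
\begin{equation}\label{eqn:test}
\e|A_Nf-\mu(f)|\le C\min\bigl(\Vert f\Vert_1,\ N^{-1/2}\Vert f\Vert_2,\ N^{-d-1/2}\Vert f\Vert_{\hmix}\bigr).
\end{equation}
The randomly dilated and shifted Frolov rule of \cite{kriegnovak}, composed with a smooth change of variables, passes for every $d$. It is unbiased with nonnegative weights, which gives the first bound. The other two are Theorems 1 and 15 and Section 5 of \cite{ullrich}. Its lattice has spacing at least of order $N^{-1/s}$, so it always uses $O(N)$ nodes.

\begin{theorem}\label{thm:atomic}
Let $F$ be atomic over $H$ and $N\ge1$. Then
\begin{equation}\label{eqn:atomic}
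\sup_{f\in F}\ck_N(f;H)\le C_F\,e_N(F),
\end{equation}
and the median satisfies $\rmse(F)\le C_F\Lambda\,e_M(F)$. If $H=\hmix$, then \eqref{eqn:formula} holds with constants depending on $F$, and any rules passing the three-space test satisfy
$$\sup_{f\in F}\e|A_Nf-\mu(f)|=O(e_N(F)).$$
If $F$ is symmetric, all statements also hold with $\ead$ in place of $e$.
\end{theorem}
\begin{proof}
Let $N\le2^{k-1}<2N$, and consider a partial sum of the expansion of $f\in F$. View its boxes with $|B|\le2^{-k}$ as a finite measure space with masses $|B|$. Lemma~\ref{lem:split} divides them into two groups. By admissibility, the corresponding sums $f_1$ and $f_2$ satisfy
$$\Vert f_1\Vert_1+2^{-k/2}\Vert f_2\Vert_2\le2\Theta_k.$$
Let $f_3$ be the sum over $|B|>2^{-k}$. Choosing $\theta_B$ proportional to $a_B$ on the boxes of volume $2^{-j}$ shows that $\sum_{|B|=2^{-j}}a_B^2|B|^2\le\Theta_j^2$. Admissibility and (iii) then give
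$$2^{-(2d+1)k}\Vert f_3\Vert_H^2\le\sum_{j<k}2^{-(2d+1)(k-j)}\Theta_j^2\le C_F\Theta_k^2.$$
The functional $\ck_{2^k}$ is subadditive and bounded by the $L^1$ norm. Passing to the limit gives $\ck_{2^k}(f;H)\le C_F\Theta_k$.

By (ii) and Theorem~\ref{thm:lower}, $\Theta_k\le C_Fe_{2^{k-1}}(F)\le C_Fe_N(F)$, and the same holds with $\ead$ in the symmetric case. With \eqref{eqn:Kscale} this proves \eqref{eqn:atomic}. The bound for the median follows from \eqref{eqn:start} and \eqref{eqn:Kscale}.

Now let $H=\hmix$. Linearity and \eqref{eqn:test} give $\e|A_Nf-\mu(f)|\le C\ck_N(f;H)$, which proves the claim about $A_N$. If $X_1,X_2,X_3$ are the errors of three independent runs, their squared median is at most $|X_1X_2|+|X_1X_3|+|X_2X_3|$. So the median of three runs has RMSE at most $\sqrt3\,\e|X_1|$. We apply this to the Frolov rule with its parameter reduced by a constant factor. For bounded $N$ we return zero instead. Using \eqref{eqn:Kscale}, we get $e_N(F)\lesssim\sup_{f\in F}\ck_N(f;H)$, which completes \eqref{eqn:formula}.
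\end{proof}

The median-of-three argument applies to any algorithm. It follows that on classes atomic over $\hmix$, no nonadaptive algorithm has a worst-case mean absolute error of smaller order than the linear Frolov rule. The next corollary covers the spaces named in \cite{pan2024}, which are studied in \cite{gnewuch}.

\begin{corollary}\label{cor:spaces}
Let $0<\alpha<d$ and $1\le p,q\le\infty$. The unit balls of the following spaces are atomic.
\begin{enumerate}
\item[(a)] Over $\hmix$: the Besov spaces $S^\alpha_{p,q}B$ and, for $p<\infty$, the Triebel--Lizorkin spaces $S^\alpha_{p,q}F$ of dominating mixed smoothness, restricted from $\mathbb{R}^s$ to the cube. The latter include the Bessel potential spaces.
\item[(b)] Over $\ch^d$: the base-2 Haar wavelet spaces, with norm $\Vert(2^{\alpha|\bsell|}\Pi_{\bsell}f)_{\bsell}\Vert_{\ell^q(L^p)}$.
\end{enumerate}
The Besov and Haar wavelet balls are symmetric.
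\end{corollary}
\begin{proof}
Give an array $a$ the norm of the sequence $(2^{\alpha|\bsell|}\sum_{B\in\cd_{\bsell}}a_B\boldsymbol{1}_B)_{\bsell}$, taken in $L^p(\ell^q)$ for $S^\alpha_{p,q}F$ and in $\ell^q(L^p)$ otherwise. Let $\ca$ be the nonnegative part of a large enough ball. Both norms are invariant under digital shifts, and $\ell^q(L^p)$ is invariant under all rearrangements.

Since $\alpha>0$, the sums $\sum_Ba_B|B|$ are bounded on $\ca$, so $\Theta_k<\infty$. Halving every box in the first coordinate and multiplying the array by $2^{-\alpha}$ preserves the norm. Replacing $\theta$ by $\theta/\sqrt2$ then shows $\Theta_{k+1}\ge2^{-\alpha-1/2}\Theta_k$. This is (iii).

For (a) we use two theorems from \cite[Chapter 2]{vybiral}. First, for sufficiently smooth tensor product Daubechies wavelets normalized in $L^\infty$, the norm of a function on $\mathbb{R}^s$ is equivalent to the above norm of its coefficients, with boxes ranging over $\mathbb{R}^s$. Second, if the $\varphi_B$ are affine copies of a smooth bump, the norm of $\sum_Bc_B\varphi_B$ is at most a constant times the norm of $(|c_B|)$. No vanishing moments are needed here because $\alpha>0$ and $p,q\ge1$.

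The second theorem gives (ii) after scaling the bump. For (i), expand an extension of $f$ and attach each wavelet whose support meets the cube to a nearest box of its level in the cube. Each box receives boundedly many. Let $a_B$ be a large constant times their largest absolute coefficient, and let $a_B\psi_B$ be their combined contribution. This increases the array norm by at most a constant factor, using the vector-valued maximal inequality in the $L^p(\ell^q)$ case. The three admissibility bounds follow from the size of the supports, from orthogonality, and from the first theorem for $\hmix=S^d_{2,2}B$.

For (b), the tensor product Haar functions give (i) in the same way. The third admissibility bound holds because $D_{\bslambda}\Pi_{\bsell}=0$ unless $\bslambda\le\bsell$. For (ii) take $\varphi_B=c\boldsymbol{1}_B$ with small $c$. If $g_{\bsell}$ is a step function of level $\bsell$, then $\Vert\Pi_{\bslambda}\sum_{\bsell}g_{\bsell}\Vert_p\lesssim\sum_{\bsell\ge\bslambda}\Vert g_{\bsell}\Vert_p$. Young's inequality with the summable sequence $2^{-\alpha|\bsnu|}$ finishes the proof.
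\end{proof}

No embedding into $L^2$ is required, so the corollary includes the range $\alpha<1/p-1/2$ that is excluded in \cite{ullrich}.

\section{Examples}\label{sec:examples}

\subsection{Intersections of Nikolskii classes}

Theorem~\ref{thm:sym} does not need the optimal rate, but it makes the rate easy to compute. Take finitely many pairs $(\bsalpha_i,p_i)\in[0,d]^s\times[1,\infty]$. Let $F$ consist of all $f$ with
$$\omega_{\bsbeta}(f,\bst)_{L^{p_i}}\le\prod_{j:\beta_j=d}t_j^{\alpha_{ij}}\qquad\text{for all }i,\ \bst\text{ and }\bsbeta\in\{0,d\}^s.$$
This is a nontrivial symmetric smoothness class. It can express isotropic, anisotropic, mixed and hybrid smoothness, with a different integrability for each condition.

\begin{corollary}\label{cor:lp}
With $\bsy$ ranging over probability vectors in $\mathbb{R}^s$, let
$$\gamma=\frac12+\min_{\bsy,\ 0\le z\le1}\ \max_i\Bigl(\bsalpha_i\cdot\bsy+z\Bigl(\frac12-\frac1{p_i}\Bigr)\Bigr).$$
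Then $\ead_M(F)\gtrsim M^{-\gamma}$ and $\rmse(F)\lesssim\Lambda(\log M)^sM^{-\gamma}$.
\end{corollary}
\begin{proof}
Let $M\le2^{k-1}<2M$ and $N=2^k$. Any $\theta$ in the definition of $\Vert\cdot\Vert_{(N)}$ has $\theta^*(\rho)\le\min(1,(\rho N)^{-1/2})$. By H\"older's inequality,
$$\Vert u\Vert_{(N)}\lesssim\sum_{v=0}^k(2^{-v}N)^{-1/2}\int_0^{2^{-v}}u^*\le N^{-1/2}\sum_{v=0}^k\min_i2^{-v(1/2-1/p_i)}\Vert u\Vert_{p_i}.$$
Taking $\bsy=\bsell/k$ and $z=v/k$ shows $\Omega_k(f)\lesssim kN^{-\gamma}$ on $F$. Since $\gamma\le d+1/2$, the upper bound follows from \eqref{eqn:symupper}.

For the lower bound, round an optimal $(k\bsy,kz)$ to integers $(\bsell,v)$ with $|\bsell|=k$. Let $a$ equal $\min_i2^{v/p_i-\bsalpha_i\cdot\bsell}$ on $2^{k-v}$ boxes of level $\bsell$, and zero elsewhere. By \eqref{eqn:bumpmod}, a fixed multiple of each $g_{\sigma,\varepsilon}$ is in $F$. Theorem~\ref{thm:lower}(b) gives $\ead_M(F)\gtrsim N^{-1/2}\Vert a\Vert_2\gtrsim N^{-\gamma}$.
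\end{proof}

For instance, bounded functions of bounded variation correspond to $d=1$ and the pairs $(\bszero,\infty),(\bse_1,1),\dots,(\bse_s,1)$. We get $\gamma=1/2+1/(2s)$, the exponent found for discontinuous integrands in \cite{hewang}. For $s\ge2$ it exceeds the exponents $1/2$ and $1/s$ that boundedness and bounded variation give separately.

\subsection{No algorithm matches all adaptive competitors}

Heinrich \cite{heinrich} showed that adaption can improve the rate of randomized mean computation under mixed norms. The next example shows that the restriction to nonadaptive competitors in Theorem~\ref{thm:atomic} cannot be lifted by replacing the median with any other method.

Let $s=1$ and $N=4^v$, and let $S$ be a union of $\sqrt N$ intervals of level $2v$. Use the smooth bumps from Lemma~\ref{lem:fool}. Let $F_S$ consist of the sums $\sum_Bc_B\varphi_B$ over intervals $B\subseteq S\oplus y$ of one level $2v+i$, where $i\ge0$ and $y$ are arbitrary and $|c_B|\le2^{-i/2}$. These classes are atomic over $\hmix$, with $\gamma=1$ in (iii) and with constants independent of $N$ and $S$.

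An adaptive algorithm that knows $S$ can sample $N/4$ uniform points and select a shift of $S$ containing all those where $f\ne0$. There are at most $N$ shifts. One that misses a part of $\{f\ne0\}$ of measure more than $\tau$ qualifies with probability at most $e^{-\tau N/4}$. So the missed part contributes $O(N^{-1}\log N)$ to the RMSE. Plain Monte Carlo with $N/4$ points on the selected set, which has measure $N^{-1/2}$, adds $O(N^{-1})$. Hence
$$\ead_{N/2}(F_S)=O(N^{-1}\log N)\qquad\text{for every }S.$$

On the other hand, Theorem~\ref{thm:lower}(b) applies to $\bigcup_SF_S$ with $a=\boldsymbol{1}_S$ and $\Theta_{2v}(a)=N^{-3/4}$. Every algorithm with $N/2$ evaluations, adaptive or not, therefore loses a factor of order at least $N^{1/4}/\log N$ on some $F_S$.

\section{Discussion}\label{sec:disc}

The median needs no information about smoothness because the same three quantities measure the difficulty of every class considered here. They are the mass that may go unseen, the variance of what is seen, and the size of a smooth part. The median handles any sum of such pieces, and Theorem~\ref{thm:lower} shows that a class leaves no room to do much better.

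Our results have several limitations. The constants and the logarithmic exponents grow with $s$ and $d$, and we do not claim that the exponents are sharp. Dimension-independent bounds for weighted spaces are given in \cite{pan2025}. The order $d$ is arbitrary but finite, so we make no optimality claim for classes of analytic functions. Translation invariance excludes classes that specify the location of a singularity, where a tailored rule can concentrate its nodes. As in \cite{pan2024}, the points have infinite precision.

Two questions remain open. We do not know whether the assumption of positive smoothness in Theorem~\ref{thm:general} can be dropped, as it can for symmetric classes. We also do not know whether, for $s\ge2$, one algorithm is optimal up to a constant on every symmetric smoothness class, including those that are not atomic.

\begin{thebibliography}{99}

\bibitem{alpert}
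B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. {\em SIAM Journal on Mathematical Analysis}, 24(1):246--262, 1993.

\bibitem{bakhvalov}
N.~S. Bakhvalov. On the approximate calculation of multiple integrals. {\em Journal of Complexity}, 31(4):502--516, 2015. Russian original, 1959.

\bibitem{bennettsharpley}
C.~Bennett and R.~Sharpley. {\em Interpolation of Operators}. Academic Press, 1988.

\bibitem{devorelorentz}
R.~A. DeVore and G.~G. Lorentz. {\em Constructive Approximation}. Springer, 1993.

\bibitem{dick2008}
J.~Dick. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. {\em SIAM Journal on Numerical Analysis}, 46(3):1519--1553, 2008.

\bibitem{dick2011}
J.~Dick. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. {\em The Annals of Statistics}, 39(3):1372--1398, 2011.

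\bibitem{gnewuch}
M.~Gnewuch, J.~Dick, L.~Markhasin, and W.~Sickel. QMC integration based on arbitrary $(t,m,s)$-nets yields optimal convergence rates on several scales of function spaces. Preprint, 2024.

\bibitem{godakrieg}
T.~Goda and D.~Krieg. A simple universal algorithm for high-dimensional integration. Preprint, 2024.

\bibitem{godalecuyer}
T.~Goda and P.~L'Ecuyer. Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights. {\em SIAM Journal on Scientific Computing}, 44(4):A2765--A2788, 2022.

\bibitem{godaliu}
T.~Goda, Y.~Liu, and R.~Tempone. Quasi-Monte Carlo with a Hankel random digital net. arXiv:2604.24105, 2026.

\bibitem{godasuzuki}
T.~Goda, K.~Suzuki, and M.~Matsumoto. A universal median quasi-Monte Carlo integration. {\em SIAM Journal on Numerical Analysis}, 62(1):533--566, 2024.

\bibitem{hewang}
Z.~He and X.~Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. {\em SIAM Journal on Numerical Analysis}, 53(5):2488--2503, 2015.

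\bibitem{heinrich}
S.~Heinrich. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

\bibitem{kriegnovak}
D.~Krieg and E.~Novak. A universal algorithm for multivariate integration. {\em Foundations of Computational Mathematics}, 17:895--916, 2017.

\bibitem{matousek}
J.~Matou\v{s}ek. On the $L^2$-discrepancy for anchored boxes. {\em Journal of Complexity}, 14:527--556, 1998.

\bibitem{novak}
E.~Novak. {\em Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer, 1988.

\bibitem{pan2024}
Z.~Pan. Automatic optimal-rate convergence of randomized nets using median-of-means. arXiv:2411.01397, 2024.

\bibitem{pan2025}
Z.~Pan. Dimension-independent convergence rates of randomized nets using median-of-means. arXiv:2505.13815, 2025.

\bibitem{panowen1}
Z.~Pan and A.~B. Owen. Super-polynomial accuracy of one dimensional randomized nets using the median-of-means. {\em Mathematics of Computation}, 92(340):805--837, 2023.

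\bibitem{panowen2}
Z.~Pan and A.~B. Owen. Super-polynomial accuracy of multidimensional randomized nets using the median-of-means. {\em Mathematics of Computation}, 93(349):2265--2289, 2024.

\bibitem{ullrich}
M.~Ullrich. A Monte Carlo method for integration of multivariate smooth functions. {\em SIAM Journal on Numerical Analysis}, 55(3):1188--1200, 2017. Theorem numbers refer to arXiv:1604.06008.

\bibitem{vybiral}
J.~Vyb\'{\i}ral. Function spaces with dominating mixed smoothness. {\em Dissertationes Mathematicae}, 436:1--73, 2006.

\bibitem{yezhupan}
Z.~Ye, C.~Zhu, and Z.~Pan. Robust high-dimensional integration using medians of coarsely scrambled Sobol' sequences. arXiv:2609.05979, 2026.

\end{thebibliography}
\end{document}
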